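\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title[Equilibrium Prices with Random Price Sensitivity]{On the Existence of Bertrand-Nash Equilibrium Prices When Price Sensitivity Is Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article asks when Bertrand competition under Mixed Logit demand has a pure-strategy equilibrium if consumers differ in their sensitivity to price. For single-product firms with convex costs, equilibrium exists and the first-order conditions are sufficient under three requirements: utility is affine in random coefficients that have a log-concave density, utility is concave and decreasing in price, and a tail condition makes revenue vanish at high prices. Price coefficients may be random and correlated with the other coefficients, and market shares are unrestricted. Two further theorems show where existence ends. For every lognormal price coefficient, some duopoly of single-product firms has no equilibrium. For every non-constant price coefficient that is bounded and bounded away from zero, some duopoly in which one firm sells two products has no equilibrium. Among such bounded coefficients, the multi-product existence theorem of Morrow and Skerlos therefore survives exactly when the coefficient is constant.
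\end{abstract}

\maketitle

\section{Introduction}

Empirical studies of differentiated product markets routinely combine Bertrand competition with a Mixed Logit model in which price sensitivity varies across consumers \cite{BLP,Nevo,Train}. This heterogeneity shapes estimated demand curvature and pass-through \cite{MST,Koh}, and its correlation with other tastes shapes estimated elasticities \cite{Gold}. Costs are inferred, and counterfactual prices computed, from first-order conditions \cite{MS11}. Both steps presume that an equilibrium exists and that the first-order conditions identify it. This article proves that presumption for single-product firms under log-concave random coefficients and mild conditions on utility and costs. It also shows that the presumption can fail for every lognormal price coefficient and, once a firm sells two products, for every bounded non-constant price coefficient that stays away from zero.

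Existence theorems for multi-product firms mostly concern Logit and its nested variants. Konovalov \& S\'andor \cite{KS} treat utility that is linear in price. Morrow \& Skerlos \cite{MS} allow nonlinear utility, convex costs, and finite purchasing power. Their key condition is that the price utility $w$ have \emph{sub-quadratic second derivatives}, $w''<(w')^2$, which makes stationary prices optimal. Nocke \& Schutz \cite{NS} develop a general aggregative theory for demand systems of this kind. Morrow \& Skerlos single out the lack of consumer heterogeneity as their main limitation, and ask when profit-maximizing prices remain unique under Mixed Logit.

For single-product firms with heterogeneous consumers, the central result is due to Caplin \& Nalebuff \cite{CN}. They use the Pr\'ekopa-Borell theorem to show that the reciprocal of demand is convex in price. In their main theorem utility is linear in the consumer's type, but the price term carries no random coefficient. Aksoy-Pierson, Allon \& Federgruen \cite{AAF} allow arbitrary finite mixtures, provided that each firm's share of every segment is below one half at a certain benchmark price. Non-existence is familiar for particular populations made of sharply distinct segments \cite{Varian}. I know of no earlier general existence theorem for Mixed Logit with log-concave random price coefficients and unrestricted shares, nor of a non-existence theorem that applies to every distribution in the classes considered here.

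The difficulty with a random price coefficient $\alpha$ is that $\alpha p$ is bilinear, so the set of pairs (consumer, price) at which a sale occurs is not convex. A price change rotates the boundary of a firm's market instead of translating it. The geometric tool for rotations is Busemann's inequality \cite{Busemann}, in the functional form due to Ball \cite{Ball}; see also Bobkov \cite{Bobkov}. Lemma \ref{lem:ball} below is a version of that inequality, and no novelty is claimed for it. Its proof uses a projective change of variables. When $\alpha p$ is the only price term, the same change of variables shows that dividing utility by $\alpha$ preserves the concavity hypothesis of \cite{CN}, a point that seems to have gone unnoticed. In general a different change of variables is needed for each product and each price.

The article is organized as follows. Section \ref{sec:model} sets out the model. Section \ref{sec:single} proves existence for single-product firms. Its main step is that the logarithm of \emph{aggregate} demand has sub-quadratic second derivatives, which is the condition that \cite{MS} imposes on individual utility. Section \ref{sec:tails} treats price coefficients without exponential moments, including the lognormal. Section \ref{sec:multi} treats multi-product firms. Table \ref{tab} summarizes the results for the simplest specification.

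\begin{table}[ht]
\caption{Existence of equilibrium when utility is $v_j-\alpha p_j$.}\label{tab}
\small
\begin{tabular}{p{5.1cm}ll}
\hline
Distribution of $\alpha>0$ & Single-product firms & Multi-product firms\\ \hline
Constant & always \cite{CN} & always \cite{KS,MS}\\
Log-concave density with compact support in $(0,\infty)$ & always (Thm.~\ref{thm:exist}) & can fail (Thm.~\ref{thm:multi})\\
Other log-concave densities that vanish at $0$ & always (Thm.~\ref{thm:exist}) & not settled here\\
Lognormal & can fail (Thm.~\ref{thm:tails}) & \\ \hline
\end{tabular}
\end{table}

The results have limits. Only pure strategies are considered, and uniqueness of equilibrium is not claimed. The existence theorem requires utility to be concave in price and affine in the random coefficients, so it does not cover the specification of \cite{BLP}, in which random income enters through a logarithm. The markets without equilibrium depend on the distribution of $\alpha$, and in each of them one firm is very small. They rule out general existence theorems, but do not show that failure is typical.

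\section{Bertrand Competition Under Mixed Logit}\label{sec:model}

Throughout, $\sigma(s)=1/(1+e^{-s})$. The following bound is used several times:
\begin{equation}\label{eq:softplus}
s\,\sigma(L-s)\le\int_0^s\sigma(L-t)\,dt\le\log(1+e^L)\qquad(s\ge0,\ L\in\R).
\end{equation}

\subsection{Systematic Utility Specifications}

There are $J$ products with prices in $[0,\varsigma)$, where $\varsigma\in(0,\infty]$ is a limit on purchasing power. A consumer's type is a random vector $\theta\in\R^n$. Product $j$ has systematic utility
\[
u_j(\theta,p)=w_j(p)+\vec b_j(p)^\top\theta ,
\]
and the outside good has utility $\vartheta(\theta)$, an affine function of $\theta$. The choice probabilities are
\[
P_j^L(\theta,\vec p)=\frac{e^{u_j(\theta,p_j)}}{e^{\vartheta(\theta)}+\sum_ke^{u_k(\theta,p_k)}},
\qquad P_j(\vec p)=\E\,P_j^L(\theta,\vec p).
\]
Write $\alpha_j(\theta,p)=-\partial u_j(\theta,p)/\partial p$ for price sensitivity. It is affine in $\theta$.

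\begin{assumption}\label{ass:u}
The type $\theta$ has a log-concave density, and each $w_j$ and $\vec b_j$ is twice continuously differentiable on $[0,\varsigma)$. For every $j$ and every $\theta$ in the interior of the support, (a) $\alpha_j(\theta,p)>0$ for all $p$, (b) $u_j(\theta,\cdot)$ is concave, and (c) $u_j(\theta,p)\to-\infty$ as $p\uparrow\varsigma$. (d) If $\varsigma=\infty$, then for each $j$ there is a price $p^0$ with $\Prob(\alpha_j(\theta,p^0)\le t)=o(t)$ as $t\downarrow0$.
\end{assumption}

Non-random coefficients are absorbed into $w_j$. Condition (d) says that few consumers are nearly indifferent to price. Appendix \ref{app:ex} gives examples and shows that (d) cannot be dropped.

\subsection{Firms, Costs, and Profits}

Firm $f$ sets the prices of the products in $\mathcal J_f$, and these sets partition the products. Its profit is
\[
\hat\pi_f(\vec p)=\sum_{j\in\mathcal J_f}\big(p_jP_j(\vec p)-C_j(P_j(\vec p))\big).
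\]

\begin{assumption}\label{ass:c}
Each $C_j:[0,1]\to[0,\infty)$ is continuously differentiable, nondecreasing, and convex, with $C_j(0)=0$ and $C_j'(1)<\varsigma$.
\end{assumption}

Prices are an \emph{equilibrium} if each firm's prices globally maximize its profit, given the other prices. They are \emph{simultaneously stationary} if $\partial\hat\pi_f/\partial p_j=0$ for all $f$ and all $j\in\mathcal J_f$.

\subsection{Linear Markets}

The non-existence theorems need only the simplest specification. A \emph{linear market} with price coefficient $\alpha$, a positive random variable, has $\varsigma=\infty$, utilities $u_j=v_j-\alpha p_j$, constants $v_j,\vartheta\in\R$, and constant unit costs $c_j\ge0$. Assumption \ref{ass:u} is not imposed on it. Writing $\pi_f(\alpha)=\sum_{k\in\mathcal J_f}(p_k-c_k)P_k^L$, we have, when $\E\alpha<\infty$,
\begin{equation}\label{eq:grad}
\frac{\partial\hat\pi_f}{\partial p_j}=\E\Big[P_j^L\big\{1-\alpha\big(p_j-c_j-\pi_f(\alpha)\big)\big\}\Big],\qquad j\in\mathcal J_f .
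\end{equation}
Allowing firms to withdraw products would create no new equilibria. A firm can always earn a positive profit, and it gains by offering a withdrawn product at a markup above all of its other markups.

It is convenient to construct examples with no outside good ($\vartheta=-\infty$, prices still finite). The next lemma, proved in Appendix \ref{app:out}, then restores the outside good.

\begin{lemma}\label{lem:out}
Consider a linear market with two firms and $\E[1/\alpha]<\infty$. Suppose that either both firms sell one product or $\alpha$ has compact support in $(0,\infty)$. If there is no equilibrium when $\vartheta=-\infty$, then there is none for any sufficiently negative finite $\vartheta$.
\end{lemma}

\section{Equilibrium Prices for Single-Product Firms}\label{sec:single}

The main existence result is the following.

\begin{theorem}\label{thm:exist}
Suppose that every firm sells one product and that Assumptions \ref{ass:u} and \ref{ass:c} hold. Then each firm has a unique profit-maximizing price for any competitors' prices, and an equilibrium exists. The equilibria are exactly the simultaneously stationary prices in $(0,\varsigma)^J$.
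\end{theorem}

The proof first bounds the curvature of demand, then bounds optimal prices, and finally applies Brouwer's theorem.

\subsection{The Curvature of Demand}

Two published results are used. Pr\'ekopa's theorem \cite{Prekopa} states that marginals of log-concave functions are log-concave. The Borell-Brascamp-Lieb theorem \cite{Borell,BL} implies the following: if $\psi:\R^n\times\R\to(0,\infty]$ is convex and $I(t)=\int\psi(x,t)^{-(n+1)}dx$ is finite and positive for all $t$, then $1/I$ is convex.

\begin{lemma}\label{lem:ball}
Let $\theta$ have a log-concave density $\rho$ on $\R^n$. Let $\phi:\R^n\to\R$ be concave, and let $\alpha$ be affine and almost surely positive. Let $G:\R\to(0,\infty)$ be bounded, nondecreasing, and log-concave. Then $1/I$ is convex on $\R$, where $I(t)=\E\,G(\phi(\theta)-t\alpha(\theta))$.
\end{lemma}

\begin{proof}
The function $h(\theta,s)=\rho(\theta)G(\phi(\theta)-s)$ is log-concave on $\R^{n+1}$. If $\alpha$ is constant, then $I$ is log-concave by Pr\'ekopa's theorem, and so $1/I$ is convex.

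Otherwise choose affine coordinates in which $\alpha(\theta)=\theta_1$. The function $g=h^{-1/(n+1)}$ is convex, with values in $(0,\infty]$. For $(y,z,t)\in\R\times\R^{n-1}\times\R$ define
\[
\psi(y,z,t)=y\,g(1/y,\,z/y,\,t/y)\quad\text{if }y>0,
\]
and $\psi=\infty$ if $y\le0$. This is the perspective of $g$ restricted to an affine subspace, so it is convex. The substitution $\theta=(1/y,z/y)$ has Jacobian $y^{-(n+1)}$, and therefore
\[
I(t)=\int_{\theta_1>0}h(\theta,t\theta_1)\,d\theta=\int\psi(y,z,t)^{-(n+1)}\,dy\,dz .
\]
The Borell-Brascamp-Lieb theorem completes the proof.
\end{proof}

In the rest of this section, primes on $P_j$ denote derivatives with respect to $p_j$. Differentiation under the expectation is valid because a log-concave density has moments of all orders.

\begin{lemma}\label{lem:curv}
Under Assumption \ref{ass:u}, $P_j'<0$ and $P_jP_j''<2(P_j')^2$ at all prices. Equivalently, $\log P_j$ is strictly decreasing with negative derivative and has sub-quadratic second derivatives in $p_j$.
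\end{lemma}

\begin{proof}
Fix $\vec p$, and set $\alpha(\theta)=\alpha_j(\theta,p_j)$ and
\[
\phi(\theta)=u_j(\theta,p_j)-\log\Big(e^{\vartheta(\theta)}+\sum_{k\ne j}e^{u_k(\theta,p_k)}\Big).
\]
The function $\phi$ is concave, since all utilities are affine in $\theta$. By (a) and (b),
\[
P_j=\E\,\sigma(\phi),\qquad P_j'=-\E[\alpha\sigma'(\phi)]<0,\qquad P_j''\le\E[\alpha^2\sigma''(\phi)].
\]
On bounded $C^2$ functions with bounded first and second derivatives, define the quadratic form
\[
\Phi(G)=2\big(\E[\alpha G'(\phi)]\big)^2-\E[G(\phi)]\,\E[\alpha^2G''(\phi)].
\]
It suffices to show that $\Phi(\sigma)>0$. If $G$ is positive, nondecreasing, and log-concave, then $\Phi(G)=I(0)^3(1/I)''(0)\ge0$ by Lemma \ref{lem:ball}.

To obtain strictness, let $\chi_\delta(s)=2-\cos\delta s$. By dominated convergence, $\Phi(\chi_\delta)/\delta^2\to-\E\alpha^2<0$ as $\delta\to0$. Fix a small $\delta$ and multiply $\chi_\delta$ by a sufficiently wide smooth cutoff. This gives a smooth, compactly supported $\chi$ with $\Phi(\chi)<0$. On the support of $\chi$, the functions $\sigma$, $\sigma'$, and $-(\log\sigma)''$ are bounded away from zero. Hence $\sigma\pm\eps\chi$ are positive, increasing, and log-concave for small $\eps>0$, and
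\[
0\le\Phi(\sigma+\eps\chi)+\Phi(\sigma-\eps\chi)=2\Phi(\sigma)+2\eps^2\Phi(\chi)<2\Phi(\sigma).\qedhere
\]
\end{proof}

\subsection{Vanishing Revenues}

\begin{lemma}\label{lem:vanish}
Under Assumption \ref{ass:u}, $p_jP_j(\vec p)\to0$ as $p_j\uparrow\varsigma$, uniformly in the other prices.
\end{lemma}

\begin{proof}
We have $P_j\le\bar P(p_j)=\E\,\sigma(u_j(\theta,p_j)-\vartheta(\theta))$. If $\varsigma<\infty$, the claim follows from (c) and dominated convergence.

Let $\varsigma=\infty$, and take $p^0$ from (d). Put $\alpha=\alpha_j(\theta,p^0)$ and $\xi=u_j(\theta,p^0)-\vartheta(\theta)+\epsilon$, where $\epsilon$ is an independent standard logistic variable. By concavity in price,
\[
\bar P(p^0+T)\le\Prob(\xi\ge T\alpha),\qquad T>0 .
\]
If $\alpha$ is constant, this decays exponentially, because $\xi$ has a log-concave density. Otherwise $(\alpha,\xi)$ has a log-concave density on $\R^2$, which is at most $Ae^{-B|\xi|}$ for some $A,B>0$. For any $R>0$,
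\[
T\,\Prob(\xi\ge T\alpha)\le T\,\Prob(\alpha\le R/T)+A\int_R^\infty s\,e^{-Bs}\,ds .
\]
Let $T\to\infty$, using (d), and then let $R\to\infty$.
\end{proof}

\subsection{Sufficiency of Stationarity and Existence of Equilibrium}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Index firms by their products. We have
\[
\frac{\partial\hat\pi_j}{\partial p_j}=P_j'\,\varphi_j,\qquad\varphi_j=p_j+\frac{P_j}{P_j'}-C_j'(P_j).
\]
By Lemma \ref{lem:curv}, $p_j+P_j/P_j'$ has derivative $2-P_jP_j''/(P_j')^2>0$. The term $-C_j'(P_j)$ is nondecreasing in $p_j$. Thus $\varphi_j$ is strictly increasing in $p_j$. There is at most one stationary price, and any stationary price is the unique global maximizer of profit.

Fix $p^*\in(C_j'(1),\varsigma)$. Since $P_j$ increases with competitors' prices, charging $p^*$ always earns at least $(p^*-C_j'(1))P_j(p^*,\vec0)>0$. Profit never exceeds $p_jP_j$. By Lemma \ref{lem:vanish}, there is therefore a compact interval $\mathcal I_j\subset(0,\varsigma)$, independent of competitors' prices, such that $p^*\in\mathcal I_j$ and every price outside $\mathcal I_j$ earns less than $p^*$ does. A maximizer exists, lies in $\mathcal I_j$, and is stationary. Being unique, it depends continuously on competitors' prices. Brouwer's theorem, applied to the best-response map on $\prod_j\mathcal I_j$, gives an equilibrium.
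\end{proof}

In particular, suppose that nonnegative constant unit costs are inferred from the first-order conditions at observed prices. Under Assumption \ref{ass:u} and with single-product firms, those prices are a true equilibrium at the inferred costs.

\section{Heavy-Tailed Price Coefficients}\label{sec:tails}

A log-concave density has an exponentially decaying tail. The next theorem shows that this feature matters. It applies to every non-degenerate lognormal distribution, however small its variance.

\begin{theorem}\label{thm:tails}
Suppose that $\E\alpha<\infty$, $\E[1/\alpha]<\infty$, and $\E e^{t\alpha}=\infty$ for all $t>0$. Then some linear market with price coefficient $\alpha$ and two single-product firms has no equilibrium.
\end{theorem}

The idea is that a dominant firm fixes the only candidate price gap, while its small rival prefers to undercut and capture the tail of $\alpha$.

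\begin{proof}
By Lemma \ref{lem:out} we may take $\vartheta=-\infty$. Let $v_1=0$, $v_2=\log\eta$, and $c_1=0$, where $\eta\in(0,1)$ will be small. With $x=p_2-p_1$, firm 2 has share $Q(x)=\E\,\sigma(\log\eta-\alpha x)$. Let $g=-Q'$. In equilibrium both firms earn positive profits, so $p_1=(1-Q)/g$ and $p_2-c_2=Q/g$. Hence
\[
c_2=\Psi(x),\qquad\text{where }\Psi(x)=x+\frac{1-2Q(x)}{g(x)} .
\]
On $[0,\infty)$ we have $Q<1/2$, and $Q$ and $g$ are decreasing. So $\Psi$ is positive and strictly increasing there. Fix $x_0>0$ with $2x_0\,\E\alpha<1$, and set $c_2=\Psi(x_0)$. Every equilibrium then has $x=x_0$ or $x<0$. As $\eta\to0$,
\begin{equation}\label{eq:c2}
\eta c_2\to\frac1{\E[\alpha e^{-\alpha x_0}]}>\frac1{\E\alpha}.
\end{equation}

Suppose that $x=x_0$. The markup $\mu=Q(x_0)/g(x_0)$ of firm 2 converges to
\[
\frac{\E[e^{-\alpha x_0}]}{\E[\alpha e^{-\alpha x_0}]}\ge\frac1{\E\alpha}>2x_0,
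\]
where the first inequality holds because $\alpha$ and $e^{-\alpha x_0}$ are negatively correlated. Its profit is $\mu Q(x_0)=O(\eta)$. Lowering its price by $2x_0$ earns $(\mu-2x_0)Q(-x_0)$. By Fatou's lemma $Q(-x_0)/\eta\to\E e^{\alpha x_0}=\infty$, so this deviation is profitable for small $\eta$.

Suppose that $x=-u<0$. Firm 1 earns $(p_2+u)S(u)$, where $S(u)=\E[(1+\eta e^{\alpha u})^{-1}]$ and $p_2>c_2$. We show that, for small $\eta$, it gains by charging $p_2$ instead. Put $\eta'=\eta/(1+\eta)$. Since $e^{\alpha u}\ge1+\alpha u$, we have $S(u)/S(0)\le\E[(1+\eta'\alpha u)^{-1}]$. For $u\le\eta^{-1/2}$ it follows that
\[
(p_2+u)\frac{S(u)}{S(0)}-p_2\le u\,\E\Big[\frac{1-p_2\eta'\alpha}{1+\eta'\alpha u}\Big]
\le u\Big(1-c_2\eta'\,\E\Big[\frac{\alpha}{1+\sqrt\eta\,\alpha}\Big]\Big),
\]
which is negative for small $\eta$ by (\ref{eq:c2}). For $u\ge\eta^{-1/2}$, (\ref{eq:softplus}) gives $uS(u)\le\E[1/\alpha]\log(1+1/\eta)$. Therefore
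\[
(p_2+u)S(u)\le p_2\big(\sqrt\eta+1/c_2\big)\,\E[1/\alpha]\log(1+1/\eta)<p_2S(0)
\]
for small $\eta$, uniformly in $u$ and $p_2$. No equilibrium remains.
\end{proof}

\section{Multi-Product Firms}\label{sec:multi}

With multi-product firms, no regularity condition on a bounded price coefficient can take the place of homogeneity.

\begin{theorem}\label{thm:multi}
Let $\alpha$ have compact support in $(0,\infty)$. Every linear market with price coefficient $\alpha$ has an equilibrium if, and only if, $\alpha$ is constant. If $\alpha$ is not constant, there is a linear market without equilibrium in which one firm sells two products and the only other firm sells one.
\end{theorem}

The theorem covers uniform and triangular distributions of arbitrarily small width, and every finite sample of positive simulation draws that are not all equal. Existence for constant $\alpha$ is \cite[Theorem 4.1]{MS}; see also \cite{KS}. From now on $\alpha$ is not constant. Rescale money so that its support lies in $[a,1]$ and contains $1$, where $0<a<1$. By Lemma \ref{lem:out} we may take $\vartheta=-\infty$.

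In the construction, a dominant firm owns a main product and a low-value ``fighting brand''. As its small rival raises its price, the dominant firm switches discontinuously to prices that leave the rival a smaller share. The rival then wants to lower its price again. Section \ref{sub:limit} derives the dominant firm's problem as the rival becomes negligible. Section \ref{sub:jump} shows that a jump in this problem precludes equilibrium, and Section \ref{sub:exists} shows that a jump always occurs for some parameters.

\subsection{A Limiting Problem}\label{sub:limit}

Firm 1 sells products 1 and 2, and firm 2 sells product 3. For parameters $d\ge0$, $c\in\R$, and $\eta\in(0,1]$, let
\[
v_1=0,\quad v_2=-d,\quad v_3=\log\eta,\quad c_1=|c|,\quad c_2=|c|+c .
\]
The cost $c_3$ is chosen later. Put $x_j=p_j-p_3$ for $j=1,2$, and define
\begin{gather*}
y=x_1-x_2,\qquad\lambda=\eta(p_3-c_1),\qquad H=e^{-\alpha x_1}+e^{-d-\alpha x_2},\\
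s=\sigma(\alpha y-d),\qquad m=x_1-(y+c)s .
\end{gather*}
A consumer buys product 3 with probability $\eta/(\eta+H)$, and $s$ is the share of product 2 in firm 1's sales to that consumer. Firm 1's profit is $p_3-c_1+\Pi_\eta(\vec x)$, and its rival's share is $\eta\,\ell_\eta(\vec x)$, where
\[
\Pi_\eta(\vec x)=\E\Big[\frac{Hm-\lambda}{\eta+H}\Big],\qquad\ell_\eta(\vec x)=\E\Big[\frac1{\eta+H}\Big].
\]
Raising all below-cost prices to cost never lowers profit. Hence a best response of firm 1 maximizes $\Pi_\eta$ over all of $\R^2$. The formulas also make sense at $\eta=0$. Because $\Pi_\eta$ is affine in $\lambda$ with slope $-\ell_\eta$, revealed preference gives
\begin{equation}\label{eq:mono}
\ell_\eta(\vec x)\ge\ell_\eta(\vec x')\quad\text{if $\vec x$ is optimal at $\lambda$, $\vec x'$ is optimal at $\lambda'$, and $\lambda<\lambda'$.}
\end{equation}

\begin{lemma}\label{lem:compact}
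Fix $d$. Let $\eta\in[0,1]$, let $c$ range over a bounded set, and let $\lambda\ge\lambda_->0$. Then $\Pi_\eta$ has maximizers, and their coordinates are uniformly bounded above. If $\lambda$ is also bounded above, the maximizers are uniformly bounded. Along convergent sequences of $(\eta,c,\lambda)$, limits of maximizers are maximizers.
\end{lemma}

\begin{proof}
Let $\underline x=\min(x_1,x_2)$. If $y\ge0$, then $m-\underline x=y(1-s)-cs$ and $y(1-s)\le ye^{d-ay}$. If $y\le0$, then $m-\underline x=|y|s-cs$ and $|y|s\le|y|e^{-a|y|}$. So $|m-\underline x|\le A$ for a constant $A$.

For $\underline x\ge0$ we have $H\le2e^{-a\underline x}$, so $Hm<\lambda_-$ once $\underline x$ is large. The integrand $\pi=(Hm-\lambda)/(\eta+H)$ is therefore at most some constant $A'$, for all $\vec x$ and $\alpha$. As in (\ref{eq:grad}),
\[
\frac{\partial\Pi_\eta}{\partial x_j}=\E\big[P_j^L\{1-\alpha(x_j-(c_j-c_1)-\pi)\}\big],
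\]
which is negative whenever $x_j>|c|+A'+1/a$.

For $\underline x\le-A$ we have $H\ge e^{-d}$, and so $\Pi_\eta\le(\underline x+A)/(1+e^d)$. This tends to $-\infty$ with $\underline x$, whereas $\Pi_\eta(\vec 0)$ is bounded when $\lambda$ is. These bounds and the joint continuity of $\Pi_\eta$ prove the claims.
\end{proof}

Use the coordinates $(x_1,y)$, and let $q(y)=\E s$, which is strictly increasing. Then
\[
\Pi_0=x_1-(y+c)q(y)-\lambda\ell_0,\qquad\ell_0=\E[1/H]=\E[e^{\alpha x_1}(1-s)].
\]
For fixed $y$, $\Pi_0$ is strictly concave in $x_1$. It is maximized at the unique solution $x_1=X(y)$ of
\begin{equation}\label{eq:level}
\lambda\,\E[\alpha/H]=1 .
\end{equation}
The resulting value has the form $W(y)-cq(y)$, where $W$ does not depend on $c$. By Lemma \ref{lem:compact} with $c=0$, $W$ is bounded above. Since $\alpha$ is bounded, $q$, $X$, and $W$ are real analytic. The maximizers of $W-cq$ form a nonempty compact set, so this analytic function is not constant. It follows that \emph{$\Pi_0$ has finitely many maximizers}.

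\subsection{Jumps Preclude Equilibrium}\label{sub:jump}

\begin{lemma}\label{lem:jump}
Suppose that, for some $d$, $c$, and $\lambda_0>0$, two maximizers of $\Pi_0$ have different values of $\ell_0$. Then for every small $\eta>0$ there is a cost $c_3>0$ at which no equilibrium exists.
\end{lemma}

\begin{proof}
Choose $\bar\ell$ strictly between the two values and different from the value of $\ell_0$ at every maximizer. Define
\[
\lambda_\eta=\sup\{\lambda>0:\text{some maximizer of $\Pi_\eta$ at $\lambda$ has }\ell_\eta\ge\bar\ell\}.
\]
By (\ref{eq:mono}), all maximizers of $\Pi_0$ have $\ell_0>\bar\ell$ when $\lambda<\lambda_0$, and $\ell_0<\bar\ell$ when $\lambda>\lambda_0$. Lemma \ref{lem:compact} and (\ref{eq:mono}) then give $\lambda_\eta\to\lambda_0$ as $\eta\to0$. Set
\[
c_3=c_1+\lambda_\eta/\eta-\lambda_0\bar\ell ,
\]
which is positive for small $\eta$.

Suppose that equilibria exist along a sequence $\eta\to0$. With $Q=\eta/(\eta+H)$, firm 2's first-order condition says that its markup is $\mu=\E Q/\E[\alpha Q(1-Q)]>0$. By the choice of $c_3$,
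\begin{equation}\label{eq:lam}
\lambda-\lambda_\eta=\eta(\mu-\lambda_0\bar\ell).
\end{equation}
In particular $\lambda\ge\lambda_0/2$ eventually, so $\vec x$ is bounded above by Lemma \ref{lem:compact}. Then $H$ is bounded away from zero, so eventually $Q\le1/2$ and $\mu\le2/a$. Thus $\lambda\to\lambda_0$.

Along a subsequence, $\vec x$ converges to a maximizer of $\Pi_0$ at $\lambda_0$. Hence $\ell_\eta(\vec x)\to\ell^*$ for some $\ell^*\ne\bar\ell$, and $\mu\to\lambda_0\ell^*$ by (\ref{eq:level}). By (\ref{eq:lam}), the numbers $\lambda-\lambda_\eta$ and $\ell_\eta(\vec x)-\bar\ell$ are eventually nonzero and of the same sign. If both are positive, the definition of $\lambda_\eta$ is contradicted. If both are negative, some maximizer at a value larger than $\lambda$ has $\ell_\eta\ge\bar\ell>\ell_\eta(\vec x)$, contradicting (\ref{eq:mono}).
\end{proof}

The next lemma gives a condition under which distinct maximizers leave the rival distinct shares. Fix $K>0$ with $e^{-K}+e^{-aK}\le e^{-1/a}$.

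\begin{lemma}\label{lem:cross}
Let $d\ge K$, and let $\vec x,\vec x'$ maximize $\Pi_0$ for the same parameters, with $y\ge K$ and $y>y'$. Then $\ell_0(\vec x)>\ell_0(\vec x')$.
\end{lemma}

\begin{proof}
Let $H$ and $H'$ correspond to $\vec x$ and $\vec x'$. Both satisfy (\ref{eq:level}), so $H-H'$ vanishes at some $\alpha_0\in[a,1]$. Since $x_1-x_1'>x_2-x_2'$, this forces $x_1>x_1'$ and $x_2<x_2'$. It also forces $x_1'>x_2+1/a$. Otherwise, for every $\alpha\in[a,1]$,
\[
H'>e^{-\alpha x_1'}\ge e^{-\alpha x_2}e^{-1/a}\ge e^{-\alpha x_2}(e^{-\alpha y}+e^{-d})=H .
\]
Now write
\[
H-H'=\alpha(e^{-d}I_2-I_1),\qquad I_1=\int_{x_1'}^{x_1}e^{-\alpha t}dt,\qquad I_2=\int_{x_2}^{x_2'}e^{-\alpha t}dt .
\]
The derivative of $\log(I_2/I_1)$ in $\alpha$ is the mean of $t$ under the first weight minus its mean under the second. The first mean is at least $x_1'$, and the second is at most $x_2+1/a$. So $I_2/I_1$ is strictly increasing on $[a,1]$, and $H-H'$ has the sign of $\alpha-\alpha_0$. Using (\ref{eq:level}) and the fact that $\alpha$ is not constant,
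\[
0<\E\big[(\alpha_0-\alpha)(1/H-1/H')\big]=\alpha_0\big(\ell_0(\vec x)-\ell_0(\vec x')\big).\qedhere
\]
\end{proof}

\subsection{Existence of a Jump}\label{sub:exists}

\begin{lemma}\label{lem:gap}
There are $d\ge K$, $\lambda>0$, and $y_0\ge K$ such that $y_0$ does not maximize $W-cq$ for any $c\in\R$.
\end{lemma}

\begin{proof}
Suppose not. Then, for all $d\ge K$ and $\lambda>0$, each $y\ge K$ is a maximizer for the value of $c$ at which it is stationary. By the envelope theorem this value is
\begin{equation}\label{eq:cy}
c(y)=-y+\frac{\lambda\,\E[\alpha e^{\alpha X(y)}s(1-s)]-\E s}{\E[\alpha s(1-s)]},
\end{equation}
where $\lambda\,\E[\alpha e^{\alpha X(y)}(1-s)]=1$ by (\ref{eq:level}). At $y=K$ we have $s\le1/2$, and the values of $s$ over $\alpha\in[a,1]$ differ by a factor of at most $e^K$. So $c(K)\le2e^K/a$. By revealed preference,
\begin{equation}\label{eq:cbound}
c(y)\le c(K)\le2e^K/a\qquad(y\ge K).
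\end{equation}

Define the decreasing function $L(u)=\E[\alpha e^{-(1-\alpha)u}]$, and let
\[
\Gamma=\liminf_{u\to\infty}uL(u)\in[0,\infty].
\]
Since $1$ is in the support of $\alpha$, $L(u)=e^{-o(u)}$.

\emph{Step 1: a family of stationary points.} Fix $t\in(0,1)$ and let $d\to\infty$. Take $y=td$, choose $\lambda$ so that $X(y)=d$, and put $c=c(y)$ and $\kappa_d=-c/d$. Uniformly in $\alpha$, we have $s\to0$ and $s\sim e^{\alpha y-d}$. Hence (\ref{eq:cy}) gives
\begin{equation}\label{eq:asym}
-\frac2a\le td+c\le(1+o(1))\,\frac{L((1+t)d)}{L(d)L(td)} .
\end{equation}
By (\ref{eq:cbound}) and (\ref{eq:asym}), $\kappa_d$ is bounded and its limit points lie in $[0,t]$. Moreover $\lambda\le2e^{-d}/L(d)=e^{-d+o(d)}$, and the value of $\Pi_0$ at this point is at most $d+2/a$.

\emph{Step 2: a large deviation.} Fix $\tau>1$ and $\delta>0$, and consider $x_1'=(\tau-\delta)d$ and $x_2'=-\delta d$. Here $\ell_0\le e^{d-a\delta d}$, so $\lambda\ell_0\to0$. Also $\limsup q(\tau d)\le\Prob(\alpha\ge1/\tau)$. The point of Step 1 is optimal by hypothesis. Comparing values and dividing by $d$ shows that every limit point $\kappa$ of $\kappa_d$ satisfies
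\[
\tau-\delta-(\tau-\kappa)\Prob(\alpha\ge1/\tau)\le1 .
\]
Let $\delta\downarrow0$ and put $h=1-1/\tau$. Then
\begin{equation}\label{eq:mass}
\Prob(1-\alpha\le h)\ge\frac{h}{1-\kappa(1-h)}\qquad(0<h<1).
\end{equation}
Integration by parts gives $L(u)\ge\int_0^1u(1-h)e^{-uh}\,\Prob(1-\alpha\le h)\,dh$. Substitute $h=v/u$ and apply (\ref{eq:mass}) and Fatou's lemma. For every limit point $\kappa$, this yields
\begin{equation}\label{eq:Gamma}
\Gamma\ge\frac1{1-\kappa}\int_0^\infty ve^{-v}dv=\frac1{1-\kappa}\ge1 .
\end{equation}

\emph{Step 3: comparing the bounds.} If $\Gamma=\infty$, the right side of (\ref{eq:asym}) is at most $(1+o(1))/L(td)=o(d)$, so $\kappa_d\to t$. If $\Gamma<\infty$, let $d\to\infty$ along a sequence on which $(1+t)d\,L((1+t)d)\to\Gamma$. We have $L(d)\ge(\Gamma-o(1))/d$ and $L(td)\ge(\Gamma-o(1))/(td)$. So the right side of (\ref{eq:asym}) is at most $(1+o(1))\,td/((1+t)\Gamma)$ along this sequence. In both cases some limit point satisfies
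\[
\kappa\ge t-\frac1{2\Gamma}\ge t-\frac{1-\kappa}2,
\]
by (\ref{eq:Gamma}). That is, $\kappa\ge2t-1$.

Since $t<1$ was arbitrary, (\ref{eq:mass}) holds with $\kappa$ arbitrarily close to $1$. Then $\Prob(1-\alpha\le h)=1$ for all $h\in(0,1)$, so $\alpha$ is constant. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Take $d$, $\lambda$, and $y_0$ from Lemma \ref{lem:gap}. Let $\mathcal C^+$ be the set of $c$ for which $W-cq$ has a maximizer $y\ge y_0$, and define $\mathcal C^-$ likewise with $y\le y_0$. By Lemma \ref{lem:compact}, these sets are closed and cover $\R$. Since $W$ is bounded above and $q$ is strictly increasing, $\mathcal C^+$ contains all sufficiently negative $c$, and $\mathcal C^-$ contains all sufficiently large $c$. The two sets therefore intersect.

At a common point there are maximizers $y>y_0>y'$, because $y_0$ itself is never a maximizer. By Lemma \ref{lem:cross} they have different values of $\ell_0$. Lemma \ref{lem:jump} gives a market with $\vartheta=-\infty$ and no equilibrium. Lemma \ref{lem:out} then gives such a market with $\vartheta$ finite.
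\end{proof}

\section{Conclusions}

Random price coefficients are compatible with a general existence theorem for single-product firms. With log-concave coefficients entering utility affinely, and the remaining conditions of Assumptions \ref{ass:u} and \ref{ass:c}, the first-order conditions characterize equilibrium whatever the market shares. The choice of mixing distribution matters: a gamma price coefficient with shape above one guarantees existence, and a lognormal one does not. For multi-product firms and price coefficients with compact support in $(0,\infty)$, the Logit theorem of \cite{MS} has no extension that restricts only the distribution of that coefficient. Any extension must also restrict the products, costs, or ownership.

Two questions remain. One is whether Theorem \ref{thm:multi} holds for distributions whose support is unbounded or reaches zero, such as the gamma. The other is whether Theorem \ref{thm:exist} has a counterpart when random income enters utility nonlinearly, as in \cite{BLP}.

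\appendix

\section{The Outside Good}\label{app:out}

\begin{proof}[Proof of Lemma \ref{lem:out}]
Suppose that equilibria $\vec p$ exist along a sequence $\Lambda=-\vartheta\to\infty$. It suffices to show that a subsequence is bounded, since by continuity its limit points are equilibria for $\vartheta=-\infty$. Let $p_*=\min_jp_j$, and let $A$ denote constants that depend only on the $v_j$ and the number of products. We have $P_j^L\le Ae^{-\alpha(p_j-p_*)}$ and $\sum_jP_j^L\le Ae^{\Lambda-\alpha p_*}$. Together with (\ref{eq:softplus}), these bound the revenue $r=\sum_jp_jP_j^L$ from a consumer of type $\alpha$:
\begin{equation}\label{eq:rev}
r\le p_*\min\{1,Ae^{\Lambda-\alpha p_*}\}+A/\alpha,\qquad r\le A\Lambda/\alpha\quad(\Lambda\ge1).
\end{equation}

Suppose that $p_*\to\infty$, and let $T=\min(p_*,\Lambda)$. Along a subsequence, $p_*/T\to\bar p$ and $\Lambda/T\to\bar\Lambda$. Both limits lie in $[1,\infty]$, and one of them equals $1$. By (\ref{eq:rev}), $r/T\le A(1+1/\alpha)$, which is integrable. Fatou's lemma gives
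\[
\limsup\frac{\hat\pi_1+\hat\pi_2}T\le R=\bar p\,\Prob(\alpha\bar p\le\bar\Lambda),
\]
where $R=0$ if $\bar p=\infty$. Either firm can instead set all its prices to $\rho T$, for any $\rho\in(0,\bar p)$. Its share among consumers with $\alpha\rho<\bar\Lambda$ then tends to one. So for both firms
\[
\liminf\frac{\hat\pi_f}T\ge S=\sup_{0<\rho<\bar p}\rho\,\Prob(\alpha\rho<\bar\Lambda).
\]
But $S>0$ and $S\ge R$, which contradicts $2S\le R<\infty$. Hence $p_*$ is bounded along a subsequence.

If both firms sell one product, each can secure a profit bounded away from zero by charging $c_j+1$. If $p_j\to\infty$, then $p_jP_j\le A\,\E[p_je^{-\alpha(p_j-p_*)}]\to0$ by dominated convergence, the integrand being at most $p_*+1/\alpha$. So both prices are bounded. If instead $\alpha$ has compact support in $[a,\infty)$ with $a>0$, then $\pi_f(\alpha)\le p_*+A/a$ by (\ref{eq:rev}). Equation (\ref{eq:grad}) then gives $p_j\le c_j+p_*+(A+1)/a$ for every $j$.
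\end{proof}

\section{Examples for the Mixed Logit Model}\label{app:ex}

Let $u_j=v_j+\vec y_j^\top\beta-\alpha p$, where $(\alpha,\beta)$ has a log-concave density and $\alpha>0$. Assumption \ref{ass:u} holds if the density of $\alpha$ tends to zero at the origin. For instance, $\beta$ may be normal and independent of $\alpha$, with $\alpha$ uniform or triangular on an interval in $(0,\infty)$, or gamma or Weibull with shape above one. Correlation is also allowed: $(\alpha,\beta)$ may be any non-degenerate normal vector truncated to $\{\alpha\ge a\}$ with $a>0$.

The specification $u_j=v_j+\vec y_j^\top\beta+\alpha\log(\varsigma-p)$, with a common limit $\varsigma<\infty$, satisfies Assumption \ref{ass:u} for every log-concave density of $(\alpha,\beta)$ with $\alpha>0$. So does $u_j=v_j-\alpha_1p-\alpha_2p^2$, for every log-concave density of $(\alpha_1,\alpha_2)$ on the positive quadrant. In the latter case the density is bounded, so $\Prob(\alpha_1+2\alpha_2\le t)=O(t^2)$ and (d) holds with $p^0=1$.

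Finally, condition (d) cannot be dropped. Let $\alpha$ be standard exponential, and consider a monopolist with zero cost, $u_1=v-\alpha p$, and $\vartheta=0$. Its profit is $\int_0^\infty e^{-s/p}\sigma(v-s)\,ds$. This is strictly increasing in $p$, so no price is optimal.

\end{document}
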